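# Counting the Plan Revisions That a Stealthy Injection Attack Needs in Linear Gaussian Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk assessment for control systems often treats an injection attack as a sequence that is fixed in advance. An attacker who reads the measurements can do more damage by revising that sequence. We ask how many revisions it takes to obtain a fraction $\beta$ of the impact achievable with unlimited revisions. We consider linear Gaussian systems under additive, strictly causal attacks, where every planned sequence obeys a Kullback–Leibler stealthiness budget. The impact is the expected infinity norm of $m$ values, one for each critical state and time step. Revision times may depend on the data, and revisions are counted in expectation. For large $m$, in the worst case over systems, the answer is none if $\beta\le 1/2$, exactly one if $1/2<\beta\le(\sqrt5-1)/2$, and $\Theta(\log m)$ if $(\sqrt5-1)/2<\beta<1$. Thus, the first revision lowers the worst-case advantage of feedback from 2 to the golden ratio, and no bounded number of further revisions lowers it any more.

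## I. Introduction

To rank the vulnerabilities of a control system, one needs to know how much damage each of them allows. For deterministic systems, the infinity norm of the critical states is a convenient measure of damage [3]. Milošević, Sandberg, and Johansson [1] carried this measure over to stochastic systems by taking its expected value, and imposed stealthiness through the Kullback–Leibler (KL) divergence. They bounded the worst-case value from below in [1], and from both sides in [2]. Their attacker selects the whole injected sequence beforehand, and [1] lists feedback attacks as future work.

Feedback attacks have been studied with other objectives. Bai, Pasqualetti, and Gupta relate KL stealthiness to mean square performance [4]. Zhou and Hu design both deterministic and adaptive attacks for a continuous-time linear-quadratic problem [5]. Sasahara, Tanaka, and Sandberg reduce impact evaluation under a joint chance constraint on detection to a Markov problem [6]. To our knowledge, no earlier work quantifies how much adaptation is needed to approach the feedback impact in the metric of [1].

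The formulation of [1] suggests a way to measure adaptation. The attacker loads a feasible sequence into the compromised devices and watches the plant. From time to time, it replaces the part that has not yet been applied. We call such a replacement a *revision*. Since the infinity norm rewards pushing whichever state the noise has favored, revisions can be valuable. How many does the attacker need?

Let $J_\ell$ be the worst-case impact with at most $\ell$ revisions in expectation, and let $\varphi=(1+\sqrt5)/2$. The triangle inequality gives $J_\infty\le 2J_0$. We make three contributions, all for additive attacks that use the operator's past data and may revise at data-dependent times.

Firstly, we prove that $J_\infty\le\varphi J_1$ (Theorem 1). The attack that we construct revises at most once, and respects the stealthiness budget, on every sample path.

Secondly, we prove that $\ell$ revisions lose at most a fraction $22\sqrt{\ln(2m)/\ell}$ of $J_\infty$, where $m$ is the number of critical states times the horizon (Theorem 2). The order of the plant and the number of attacked channels do not enter the bound.

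Thirdly, we construct plants showing that the constants $2$ and $\varphi$ and the order $\log m$ cannot be improved (Theorem 3). Together, these results give the three regimes stated in the abstract (Corollary 1).

Ratios of this kind are called adaptivity gaps in stochastic combinatorial optimization [8], where limited adaptivity has also been studied [9]. Running an adaptive policy on simulated data is a technique from [10], [11]. We simulate only on a random arc of the spent budget, which is related to the interval selection results of [12]. The proof of Theorem 2 borrows three ideas: rare switching [13], entropy bounds on the variation of a posterior [14], and passing to a nearby distribution with small second moment, as in robust estimation [15].

Sections II and III contain the model and the problem. Section IV gives the guarantees, and Section V shows that they are tight. Section VI concludes. The lemmas are proved in the Appendix.

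*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $x_{0:N}$ for the stacked values of a signal, $t_+=\max\{t,0\}$, and $|U|$ for the length of a set $U\subset\mathbb R$.

## II. Model Setup

We use the model of [1]. The plant, estimator, controller, and residual are

$$
\begin{aligned}
x(k+1)&=Ax(k)+B\tilde u(k)+v(k), & y(k)&=Cx(k)+w(k),\\
\hat x(k+1)&=(A-KC)\hat x(k)+Bu(k)+K\tilde y(k), & u(k)&=-L_{\hat x}\hat x(k)+L_{y_r}y_r,\\
\tilde r(k)&=\Sigma_r^{-1/2}\big(\tilde y(k)-C\hat x(k)\big).
\end{aligned}
$$

The noises $v$ and $w$ are independent, white, zero mean, and Gaussian, with positive definite covariances. The plant is controllable and observable. The matrix $K$ is the steady state Kalman gain, and $\Sigma_r$ is the innovation covariance. The reference is constant and satisfies $\|Q_{y_r}y_r\|_\infty\le1$, where $Q_{y_r}$ is invertible. The nominal loop is stable and is in stationarity at time $0$. Its residual $r$ is white with distribution $\mathcal N(0,\mathbf I)$.

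From time $0$ on, the attacker injects $a(k)=[a_u(k)^T\ a_y(k)^T]^T$ through

$$\tilde u(k)=u(k)+\Gamma_ua_u(k),\qquad \tilde y(k)=y(k)+\Gamma_ya_y(k).$$

We abbreviate $a=a_{0:N}$ and allow a constraint $F_aa=0$. This covers false data injection and bias injection. The critical states are $z(k)=Q_zx(k)\in\mathbb R^{n_z}$, where $Q_z$ has full row rank, and we set $m=n_zN$. By superposition,

$$\tilde r_{0:N}=r_{0:N}+T_Ra,\qquad z_{1:N}=z^{\rm nom}+T_Za,$$

where $T_R$ is block lower triangular and $z^{\rm nom}$ is Gaussian with mean linear in $y_r$.

**Assumption 1.** If $F_aa=0$ and $T_Ra=0$, then $T_Za=0$.

This assumption is also made in [1]. Without it, fixed sequences already have unbounded impact.

## III. Problem Formulation

### A. Impact Metric and Stealthiness Constraint

The *impact* of an attack is $\mathbb E\|z_{1:N}\|_\infty$. Fix $\epsilon>0$. For a deterministic sequence, the constraint $\mathcal D(\tilde r_{0:N}\|r_{0:N})\le(N+1)\epsilon$ of [1] gives the feasible set

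$$\mathcal A=\{a:\ F_aa=0,\ \|T_Ra\|\le\rho\},\qquad \rho=\sqrt{2(N+1)\epsilon}.$$

### B. Plans and Revisions

When choosing $a(k)$, the attacker knows the model, $y_r$, $\hat x(0)$, and $\tilde y_{0:k-1}$. It can compute the past residuals and subtract its own contribution from them. Its information is therefore $\mathcal F_k=\sigma(\zeta_0,\dots,\zeta_k)$, where

$$\zeta_0=\hat x(0)-\mathbb E\hat x(0),\qquad \zeta_k=r(k-1)\quad(1\le k\le N).$$

These vectors are independent, zero mean, and Gaussian. We let $\mathcal F_{-1}$ be trivial.

A *feedback attack* is a sequence of plans $a^{[-1]},a^{[0]},\dots,a^{[N]}\in\mathcal A$. The plan $a^{[k]}$ is $\mathcal F_k$-measurable and agrees with $a^{[k-1]}$ at all times before $k$. The applied sequence is $a=a^{[N]}$. A *revision* occurs at time $k$ if $a^{[k]}\ne a^{[k-1]}$.

Such attacks remain stealthy. Given $\zeta_0$ and $\tilde r_{0:k-1}$, the residual $\tilde r(k)$ is Gaussian with identity covariance, and its mean is block $k$ of $T_Ra$. By the chain rule, the divergence between the attacked and nominal laws of $(\zeta_0,\tilde r_{0:N})$ is

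$$\tfrac12\,\mathbb E\|T_Ra\|^2\le(N+1)\epsilon. \tag{1}$$

### C. The Problem

For an integer $\ell\ge0$, let $J_\ell$ be the supremum of the impact over references and over feedback attacks with at most $\ell$ revisions in expectation. Then $J_0$ is the optimal value of Problem 2 in [1], and $J_\infty=J_{N+1}$ is the value with unlimited revisions.

**Problem 1.** For $\beta\in(0,1)$, find the smallest integer $\ell^*(\beta,m)$ such that $J_{\ell^*}\ge\beta J_\infty$ for every system and horizon with $n_zN\le m$.

**Remark 1.** The attack $a(k)$ may not depend on the current measurement $y(k)$. The denial of service, rerouting, sign alternation, and replay strategies of [1] are not considered here.

## IV. Main Results

### A. Preliminaries

The first lemma changes coordinates so that the budget becomes a sum of contributions from single time steps.

**Lemma 1.** There are a Euclidean space with an orthogonal decomposition $V=V_0\oplus\dots\oplus V_N$, linear maps $M$ and $H_k$, and a Gaussian vector $\eta$ independent of $\zeta$, for which the following holds. All values $J_\ell$ are unchanged if the plans are taken to be vectors $s=(s_0,\dots,s_N)$ in the unit ball of $V$, with block $s_k$ applied at time $k$, and

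$$z_{1:N}=z^{\rm nom}+Ms=\eta+\sum_{k=0}^NH_k\zeta_k+Ms. \tag{2}$$

The reference affects only the mean of $\eta$.

We call a random $s\in V$ a *policy* if $\|s\|\le1$ and each $s_k$ is $\mathcal F_k$-measurable. Every policy can be applied with at most $N+1$ revisions, by using the plans $(s_0,\dots,s_k,0,\dots,0)$. Define

$$I_{\rm nom}=\max_{y_r}\mathbb E\|z^{\rm nom}\|_\infty,\qquad I_{\rm att}=\max_{\|s\|\le1}\|Ms\|_\infty=\max_{a\in\mathcal A}\|T_Za\|_\infty .$$

Taking $a=0$ shows $I_{\rm nom}\le J_0$. Taking $y_r=0$ and using Jensen's inequality, as in [1], shows $I_{\rm att}\le J_0$. Hence, by the triangle inequality,

$$J_\infty\le I_{\rm nom}+I_{\rm att}\le 2J_0. \tag{3}$$

The second lemma concerns lazy tracking of a martingale $(X_k)_{k=-1}^N$. Given a metric and a threshold $\delta$, its *anchor* starts at $\bar X_{-1}=X_{-1}$. At time $k$, the anchor is *reset* to $\bar X_k=X_k$ if the distance from $X_k$ to $\bar X_{k-1}$ exceeds $\delta$. Otherwise, $\bar X_k=\bar X_{k-1}$. Thus, $\bar X_k$ is always within distance $\delta$ of $X_k$.

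**Lemma 2.** Let $0<\delta\le1$.

(a) For a martingale of probability vectors on $2m$ points, with the metric $h(p,p')=\|\sqrt p-\sqrt{p'}\|$, the expected number of resets is at most $\ln(2m)/\delta^2$.

(b) For a bounded martingale $\nu_k\ge\delta$ with $\nu_{-1}\le2$, with the metric $|\ln\nu-\ln\nu'|$, the expected number of resets is at most $3\ln(2/\delta)/\delta^2$.

### B. One Revision

Let $\alpha=\varphi^{-2}$, so that

$$1-\alpha=\sqrt\alpha=1/\varphi. \tag{4}$$

Algorithm 1 runs a given policy and uses the budget spent by that policy as a clock. While the clock is on a random arc of length $\alpha$, the policy receives simulated data, so its actions can be computed in advance. Only these actions are applied, and they are amplified by $1/\sqrt\alpha=\varphi$. On average, this keeps a fraction $\sqrt\alpha$ of the injection and a fraction $1-\alpha$ of the noise that the injection was meant to reinforce. By (4), the two fractions are equal.

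> **Algorithm 1** Reducing a policy to one revision
>
> **Input:** a policy $s_k=\pi_k(\zeta_0,\dots,\zeta_k)$.
>
> 1. Independently of the system and of each other, draw a copy $\zeta'$ of $\zeta$ and a uniform $t\in(0,1)$.
> 2. Set $U_1=[t,t+\alpha)\cap[0,1]$ and $U_0=[0,t+\alpha-1)$, which is empty if $t+\alpha\le1$. Set $U=U_0\cup U_1$ and $c_0=0$.
> 3. For $k=0,\dots,N$:
>    - Set $\hat\zeta_k=\zeta'_k$ if $c_k\in U$, and $\hat\zeta_k=\zeta_k$ otherwise.
>    - Set $\hat s_k=\pi_k(\hat\zeta_0,\dots,\hat\zeta_k)$ and $c_{k+1}=c_k+\|\hat s_k\|^2$.
>    - Set $\lambda_k=|U\cap[c_k,c_{k+1}]|/\|\hat s_k\|^2$, with $0/0=0$.
>    - Apply $s'_k=\varphi\lambda_k\hat s_k$.

**Theorem 1.** Under Assumption 1, $J_\infty\le\varphi J_1$. Moreover, for every feedback attack, there is one that makes at most one revision on every sample path and has at least $1/\varphi$ of its impact.

*Proof.* Fix a reference and a policy. We may assume that $\sum_k\|\pi_k\|^2\le1$ for all arguments, since stopping the policy just before a violation changes it only on a null set. Put

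$$X(\zeta)=\sum_kH_k\zeta_k+Ms,\qquad \psi(\theta)=\mathbb E\|\theta\eta+X(\zeta)\|_\infty .$$

The impact of the policy is $\psi(1)$. The mirrored policy $-\pi_k(-\zeta_0,\dots,-\zeta_k)$ replaces $\psi(\theta)$ by $\psi(-\theta)$. By passing to the better of the two policies, we may assume $\psi(1)\ge\psi(-1)$. Since $\psi$ is convex, it follows that

$$\psi(\varphi)\ge\psi(1). \tag{5}$$

We now run Algorithm 1 and check the budget, the number of revisions, and the impact.

*Budget.* We have $0\le\lambda_k\le1$ and $|U|=\alpha$. Thus,

$$\|s'\|^2\le\varphi^2\sum_k\lambda_k\|\hat s_k\|^2\le\varphi^2|U|=1.$$

*Revisions.* Fix $(t,\zeta')$. Write $s'=s^0+s^1$, where $s^i$ is obtained by replacing $U$ with $U_i$ in the formula for $\lambda_k$. The blocks of $s^0$ and $s^1$ are nonnegative multiples of $\hat s_k$, so $\|s^0\|\le\|s'\|\le1$.

If $U_0$ is empty, then $s^0=0$. Otherwise, the clock starts in $U_0$, and only simulated data are used while it stays there. Once the clock has left $U_0$, all later blocks of $s^0$ vanish. Hence, $s^0$ is deterministic.

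Let $\tau$ be the first $k$ with $c_{k+1}\ge t$, and let $\tau=\infty$ if there is none. This is a stopping time, and $s^1_k=0$ for $k<\tau$. After step $\tau$, the clock is at least $t$. Only simulated data are used while it is in $U_1$, and once it has passed $U_1$, all later blocks of $s^1$ vanish. Hence, the whole vector $s^1$ is known at time $\tau$. The plans

$$s^{[k]}=s^0+\mathbf 1\{\tau\le k\}\,s^1$$

therefore form a feedback attack with at most one revision.

*Impact.* Let $\check\zeta_k$ be the member of the pair $(\zeta_k,\zeta'_k)$ that was not selected as $\hat\zeta_k$. Given $t$, the selection at step $k$ depends only on earlier pairs, and the two members of each pair are independent and identically distributed. Thus, given $t$, the pair $(\hat\zeta,\check\zeta)$ has the law of $(\zeta,\zeta')$. It follows that $\hat\zeta$, $\check\zeta$, $t$, and $\eta$ are independent.

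Every fixed $c\in[0,1]$ belongs to $U$ with probability $\min\{c,\alpha\}+(\alpha-c)_+=\alpha$. The quantities $c_k$ and $\hat s_k$ are functions of $\hat\zeta$ alone, and

$$\zeta_k=\mathbf 1\{c_k\notin U\}\hat\zeta_k+\mathbf 1\{c_k\in U\}\check\zeta_k .$$

Since $\check\zeta_k$ has zero mean, we obtain

$$\mathbb E[\zeta_k\mid\hat\zeta,\eta]=(1-\alpha)\hat\zeta_k,\qquad \mathbb E[s'_k\mid\hat\zeta,\eta]=\varphi\alpha\,\hat s_k.$$

Both coefficients equal $1/\varphi$. By (2), the critical states under $s'$ satisfy

$$\mathbb E[z_{1:N}\mid\hat\zeta,\eta]=\eta+X(\hat\zeta)/\varphi .$$

Jensen's inequality and (5) now give $\mathbb E\|z_{1:N}\|_\infty\ge\psi(\varphi)/\varphi\ge\psi(1)/\varphi$. This expectation includes an average over $(t,\zeta')$, so some fixed value of $(t,\zeta')$ does at least as well. $\square$

The proof holds for any norm in place of the infinity norm.

### C. Logarithmically Many Revisions

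We next approximate a policy by tracking two quantities lazily. The first is the conditional distribution of the entry of $z_{1:N}$ that will be the largest. The second is a scalar price of the remaining budget.

**Theorem 2.** Under Assumption 1, for every integer $\ell\ge1$,

$$J_\infty\le J_\ell+22\,I_{\rm att}\sqrt{\frac{\ln(2m)}{\ell}} .$$

*Proof.* Put $\delta=2\sqrt{\ln(2m)/\ell}$, so that the claimed loss is $11\delta I_{\rm att}$. If $I_{\rm att}=0$ or $\delta>1/5$, the claim follows from (3). If $\ell>N$, then $J_\ell=J_\infty$. We therefore assume $\delta\le1/5$ and $\ell\le N\le m$, and we scale $z$ so that $I_{\rm att}=1$.

Fix a reference and a policy $s$. Listing each entry of (2) with both signs gives

$$\|z^{\rm nom}+Ms\|_\infty=\max_{1\le i\le2m}\big(\xi_i+\langle\theta_i,s\rangle\big),$$

where the $\theta_i\in V$ are deterministic and $\|\theta_i\|\le1$. We write $\theta_{i,k}$ for block $k$ of $\theta_i$. Let $\iota$ be the smallest maximizing index, let $p_k$ be its conditional distribution given $\mathcal F_k$, and define the forecast

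$$f_k=\sum_ip_k(i)\,\theta_{i,k}.$$

Then $\mathbb E\|f\|^2\le1$. The impact of any policy $s'$ is at least $\mathbb E\xi_\iota+\mathbb E\langle f,s'\rangle$, with equality for $s'=s$. It suffices to find a policy $s'$ that needs at most $\ell$ revisions in expectation and satisfies

$$\mathbb E\langle f,s'\rangle\ge\mathbb E\langle f,s\rangle-11\delta. \tag{6}$$

*Step 1: A lazy forecast.* For a probability vector $p$ and a time $k$, let $p'$ minimize $\sum_ip'(i)\|\theta_{i,k}\|^2$ among the probability vectors with $h(p',p)\le\delta$. We choose the minimizer measurably in $p$, and put $\Phi_k(p)=\sum_ip'(i)\theta_{i,k}$.

Let $\bar p_k$ be the anchor of $p_k$, and set $\hat f_k=\Phi_k(\bar p_k)$. The vector $p_k$ is feasible in the minimization that defines $\hat f_k$, and it is within distance $2\delta$ of the minimizer $p'$. By the Cauchy–Schwarz inequality,

$$
\|f_k-\hat f_k\|^2\le h(p_k,p')^2\sum_i\Big(\sqrt{p_k(i)}+\sqrt{p'(i)}\Big)^2\|\theta_{i,k}\|^2
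\le16\delta^2\sum_ip_k(i)\|\theta_{i,k}\|^2 .
$$

Summing over $k$ and taking expectations gives

$$\mathbb E\|f-\hat f\|^2\le16\delta^2\,\mathbb E\|\theta_\iota\|^2\le16\delta^2. \tag{7}$$

*Step 2: Pricing the budget.* Set $\mu_{N+1}=\delta$. For $k=N,\dots,0$, define

$$\mu_k^+=\mathbb E[\mu_{k+1}\mid\mathcal F_k],\qquad \mu_k=\big(\|\hat f_k\|^2+(\mu_k^+)^2\big)^{1/2}.$$

These variables lie in $[\delta,N+2]$. Let $b_k=(1-\sum_{j<k}\|s_j\|^2)^{1/2}$. Since $\|s_k\|^2+b_{k+1}^2=b_k^2$, we have

$$\langle\hat f_k,s_k\rangle+\mu_k^+b_{k+1}\le\mu_kb_k.$$

As $b_{k+1}$ is $\mathcal F_k$-measurable, the expectations telescope to

$$\mathbb E\langle\hat f,s\rangle+\delta\,\mathbb Eb_{N+1}\le\mathbb E\mu_0 .$$

The same calculation holds with equality for the policy

$$s^*_k=b^*_k\hat f_k/\mu_k,\qquad b^*_0=1,\qquad b^*_{k+1}=b^*_k\mu^+_k/\mu_k .$$

Together with (7), this gives

$$\mathbb E\langle\hat f,s^*\rangle\ge\mathbb E\langle\hat f,s\rangle-\delta,\qquad \mathbb E\mu_0\le\mathbb E\|\hat f\|+\delta\le1+5\delta\le2. \tag{8}$$

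Define the price $\nu_k=\mu_k/b^*_k$, with $\nu_{-1}=\mathbb E\mu_0$. Then $s^*_k=\hat f_k/\nu_k$. For $0\le k<N$, we have $\mathbb E[\nu_{k+1}\mid\mathcal F_k]=\mu^+_k/b^*_{k+1}=\nu_k$. Thus, $\nu$ is a martingale that satisfies the conditions of Lemma 2(b).

*Step 3: A lazy price.* Let $\bar\nu_k$ be the anchor of $\nu_k$, and set

$$s'_k=e^{-\delta}\,\Phi_k(\bar p_k)/\bar\nu_k .$$

Each $s'_k$ equals $s^*_k$ times a factor in $[e^{-2\delta},1]$, so $s'$ is a policy. Since $\langle\hat f_k,s^*_k\rangle\ge0$, (7) and (8) give

$$
\mathbb E\langle f,s'\rangle\ge(1-2\delta)\,\mathbb E\langle\hat f,s^*\rangle-4\delta
\ge(1-2\delta)\big(\mathbb E\langle f,s\rangle-5\delta\big)-4\delta .
$$

This implies (6), because $\mathbb E\langle f,s\rangle\le1$.

*Step 4: Counting revisions.* At time $k\ge-1$, form the vector with blocks $s'_j$ for $j<k$ and $e^{-\delta}\Phi_j(\bar p_k)/\bar\nu_k$ for $j\ge k$. Obtain $s^{[k]}$ by keeping the longest initial run of blocks that has norm at most one, and setting the other blocks to zero. The blocks $j\le k$ are always kept, since they agree with the policy $s'$.

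These plans form a feedback attack that applies $s'$, and they change only when an anchor is reset. We have $2/\delta=\sqrt{\ell/\ln(2m)}\le\sqrt{2m}$. By Lemma 2, the expected number of revisions is at most

$$\frac{\ln(2m)+3\ln(2/\delta)}{\delta^2}\le\frac{5\ln(2m)}{2\delta^2}\le\ell .\qquad\square$$

## V. Worst-Case Examples

### A. System Model

The examples are banks of delay lines. At each time step, a fresh noise vector enters the plant, and the attacker may reinforce one of its entries.

**Lemma 3.** Let $\epsilon,\sigma,b,\kappa>0$, and let $n,q\ge1$ and $N\ge q+1$ be integers. There is a system as in Section II that satisfies Assumption 1, has $F_a=0$, $a(k)\in\mathbb R^n$, and $n_z=(2n)^q$, and has the following properties. Write $d(k)=(b/\rho)a(k)$, with $d(k)=0$ for $k<0$.

(i) $\|T_Ra\|^2=\sum_{k=0}^{N-1}\|a(k)\|^2$. Thus, the budget reads $\sum_{k=0}^{N-1}\|d(k)\|^2\le b^2$.

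(ii) There are independent vectors $g(k)\sim\mathcal N(0,\mathbf I_n)$, $k\in\mathbb Z$, such that $g(k)$ is a subvector of $\zeta_k$ for $1\le k\le N$.

(iii) The impact of every attack is within $\kappa$ of

$$\mathbb E\max_{1\le k\le N}\sum_{j=1}^q\|\sigma g(k-j)+d(k-j)\|_\infty. \tag{9}$$

The next lemma shows that, for large $n$, an injection chosen before the noise is seen can hardly profit from that noise.

**Lemma 4.** Let $G\sim\mathcal N(0,\mathbf I_n)$, $\sigma=1/\mathbb E\|G\|_\infty$, and $\kappa=\sigma+4\sqrt\sigma$. Put $\chi(t)=0$ for $t\le1$ and $\chi(t)=t^2/4$ for $t>1$. Then $\mathbb E(\sigma\|G\|_\infty-1)_+\le\sigma$, and for every fixed $d\in\mathbb R^n$,

$$\mathbb E\big(\|\sigma G+d\|_\infty-1-\chi(\|d\|)\big)_+\le\kappa .$$

### B. Tightness of the Bounds

**Theorem 3.** For every $\delta>0$, there is an integer $n$ such that the following systems exist for every $\epsilon>0$. All of them satisfy Assumption 1.

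(a) A system with $J_\infty\ge2-\delta$ and $J_0\le1+\delta$.

(b) For each integer $q\ge1$, a system with $m=(q+1)(2n)^q$ for which

$$J_\infty\ge(\sqrt5-\delta)\,q,\qquad J_\ell\le\Big(\frac{\sqrt5}{\varphi}+\delta\Big)q+\ell\quad\text{for all }\ell\ge0 .$$

*Proof.* Take $\sigma$ and $\kappa$ from Lemma 4. Since $\sigma\to0$ as $n\to\infty$, we can choose $n$ so that $5\kappa\le\delta$. We apply Lemma 3 with $N=q+1$. Then (9) involves the $2q$ times $1-q,\dots,q$.

At each of the times $k=1,\dots,q$, a feedback attacker can add $b/\sqrt q$ to the magnitude of the largest entry of $\sigma g(k)$. The term with $k=N$ in (9) then gives

$$J_\infty\ge q+b\sqrt q-\kappa. \tag{10}$$

For (a), take $q=b=1$. Without revisions, each $d(k)$ in (9) is deterministic and has norm at most one. Lemma 4 bounds (9) by $1+2\kappa$. Hence, $J_0\le1+3\kappa$, while $J_\infty\ge2-\kappa$.

For (b), consider any feedback attack. Let $R_k$ indicate a revision at time $k$, and let $\bar d(k)$ be the value of $d(k)$ in the plan $a^{[k-1]}$. Both are zero for $k<0$. The vector $\bar d(k)$ is independent of $g(k)$. By Lemma 4, the variable

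$$\Delta_k=\big(\|\sigma g(k)+\bar d(k)\|_\infty-1-\chi(\|\bar d(k)\|)\big)_++\big(\sigma\|g(k)\|_\infty-1\big)_+$$

has mean at most $2\kappa$. Moreover,

$$\|\sigma g(k)+d(k)\|_\infty\le1+\tfrac14\|d(k)\|^2+R_k+\Delta_k .$$

If $R_k=0$, this holds because $d(k)=\bar d(k)$. If $R_k=1$, it follows from the triangle inequality and $\|d(k)\|\le1+\|d(k)\|^2/4$.

The last three terms on the right are nonnegative, so we may sum them over all $2q$ times when bounding (9). This gives

$$J_\ell\le q+b^2/4+\ell+5q\kappa. \tag{11}$$

Take $b=2\sqrt q/\varphi$. Since $1+2/\varphi=\sqrt5$ and $1+1/\varphi^2=\sqrt5/\varphi$, the claim follows from (10) and (11). $\square$

We can now solve Problem 1.

**Corollary 1.** Consider all systems of Section II that satisfy Assumption 1. The supremum of $J_\infty/J_\ell$ equals $2$ for $\ell=0$, and equals $\varphi$ for every fixed $\ell\ge1$. For fixed $\beta$ and all sufficiently large $m$,

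$$
\ell^*(\beta,m)=\begin{cases}0,&0<\beta\le1/2,\\ 1,&1/2<\beta\le1/\varphi,\\ \Theta(\log m),&1/\varphi<\beta<1,\end{cases}
$$

where the implied constants depend only on $\beta$.

*Proof.* The suprema follow from (3), Theorem 1, and Theorem 3, by letting $q\to\infty$ and then $\delta\to0$. The first two cases follow from (3), Theorem 1, and Theorem 3(a).

In the third case, Theorem 2 and $I_{\rm att}\le J_\infty$ give $\ell^*\le\lceil484\ln(2m)/(1-\beta)^2\rceil$. For the converse, choose $\delta$ so small that

$$c=\beta(\sqrt5-\delta)-\sqrt5/\varphi-\delta>0,$$

and take $q=\lfloor\ln m/\ln(4n)\rfloor$. Then $(q+1)(2n)^q\le m$, and Theorem 3(b) forces $\ell^*\ge cq$. $\square$

**Remark 2.** The revision time in Theorem 1 has to depend on the data. To see this, apply Lemma 3 with $n=q=b=1$ and $\kappa=\sigma=1/\mathbb E\|G\|_\infty$, where now $G\sim\mathcal N(0,\mathbf I_N)$, and let $N\to\infty$. Spending the whole budget at the first $k\ge1$ with $\sigma|g(k)|\ge1-\delta$ gives impact at least $2-\delta-o(1)$.

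Suppose instead that revisions are allowed only at $\ell$ predetermined times. Let $S\subset\{0,\dots,N-1\}$ consist of these times and of those with $|d(k)|>\sqrt\sigma$. Outside the predetermined times, $d(k)$ is independent of $g(k)$, so $\mathbb E\sum_{k\in S}g(k)^2\le\ell+1/\sigma$. Splitting the maximum in (9) according to $S$ bounds it by $1+\sigma+\sqrt\sigma+\sigma\sqrt{\ell+1/\sigma}$, which tends to $1$. Thus, any fixed number of scheduled revisions leaves the worst-case ratio at $2$.

### C. Stealthiness on Average

So far, every plan had to respect the budget. One may instead require only $F_aa^{[k]}=0$ for each plan, and (1) for the applied sequence. In this variant, we also include an independent uniform random seed in $\mathcal F_0$. Then (1) is exactly the KL constraint for an operator who knows $\hat x(0)$ and the seed.

**Proposition 1.** The bounds in (3) and Theorems 1–3, and hence Corollary 1, also hold in this variant.

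*Proof.* The budget is now $\mathbb E\|s\|^2\le1$. The value $J_0$ is unchanged, and (3) holds because $\mathbb E\|s\|\le1$.

For Theorem 1, a coin toss suffices. Choose $s^\circ$ in the unit ball with $\|Ms^\circ\|_\infty=I_{\rm att}$, and start from the zero plan. At time $0$, with probability $\alpha$, switch to $\pm\varphi s^\circ$ with a uniformly random sign. The expected budget is at most $\alpha\varphi^2=1$. For the reference that attains $I_{\rm nom}$, the impact is at least

$$(1-\alpha)I_{\rm nom}+\alpha\varphi I_{\rm att}=(I_{\rm nom}+I_{\rm att})/\varphi\ge J_\infty/\varphi.$$

For Theorem 2, keep Step 1 and take $s'=\hat f/(\mathbb E\|\hat f\|^2)^{1/2}$, or $s'=0$ if $\hat f$ vanishes. This choice maximizes $\mathbb E\langle\hat f,\cdot\rangle$, so it loses at most $8\delta$ by (7). Its plan changes only when $\bar p_k$ is reset.

Finally, the proof of (11) uses only the expected budget, so Theorem 3 is unchanged. $\square$

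## VI. Conclusion and Future Work

We determined how many revisions a strictly causal injection attacker needs, in the worst case over linear Gaussian systems, when impact is the expected infinity norm. A fixed sequence guarantees half of the feedback impact. One revision at a data-dependent time guarantees $1/\varphi\approx0.618$ of it. Any larger fixed fraction below one takes an expected number of revisions of order $\log(n_zN)$. For risk assessment, this means that the open-loop value of [1] can understate the feedback impact by a factor arbitrarily close to two, but by no more.

Several questions remain. We have not shown that the rate in Theorem 2 is optimal when $\ell$ is much larger than $\log m$. The plants in Theorem 3(b) have exponentially many critical states relative to the horizon, and better guarantees may hold for small plants. Finally, our constructions start from a given feedback attack and do not compute an optimal one.

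## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Let $\mathcal Z_k$ be the space of sequences with $F_aa=0$ that vanish at all times before $k$. Put $W_k=T_R\mathcal Z_k$. Then $W_0\supseteq\dots\supseteq W_{N+1}=\{0\}$. Let $V=W_0$, and let $V_k$ be the orthogonal complement of $W_{k+1}$ in $W_k$. By Assumption 1, there is a linear map $M$ with $T_Za=MT_Ra/\rho$ on $\mathcal Z_0$.

Given a feedback attack, set $s^{[k]}=T_Ra^{[k]}/\rho$. Since $a^{[k]}-a^{[k-1]}\in\mathcal Z_k$, we have $s^{[k]}-s^{[k-1]}\in V_k\oplus\dots\oplus V_N$. Thus, the blocks before $k$ do not change.

Conversely, choose linear maps $S_j:V_j\to\mathcal Z_j$ such that $T_RS_j$ is the identity on $V_j$. Given plans $s^{[k]}$, set $a^{[k]}=\rho\sum_jS_js_j^{[k]}$. Then $T_Ra^{[k]}=\rho s^{[k]}$ and $a^{[k]}-a^{[k-1]}\in\mathcal Z_k$.

Both maps preserve the budget and the critical states, and neither creates a revision. The decomposition of $z^{\rm nom}$ in (2) is its Gaussian regression on $\zeta$. $\square$

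*Proof of Lemma 2.* Let $\tau_0=-1$. For $1\le j\le N+1$, let $\tau_j$ be the time of the $j$-th reset, or $N$ if there are fewer than $j$ resets. By optional stopping, the process sampled at these times is a martingale.

In (a), let $\mathrm{Ent}$ denote the Shannon entropy. The martingale property gives

$$\mathbb E\,\mathcal D(p_{\tau_{j+1}}\|p_{\tau_j})=\mathbb E\,\mathrm{Ent}(p_{\tau_j})-\mathbb E\,\mathrm{Ent}(p_{\tau_{j+1}}).$$

The sum over $j$ is at most $\ln(2m)$. Since $\mathcal D\ge h^2$, each reset contributes at least $\delta^2$ to the sum of divergences.

In (b), let $Y_j=\ln(\nu_{\tau_{j+1}}/\nu_{\tau_j})$. Then $\mathbb Ee^{Y_j}=1$, so

$$\sum_j\mathbb E\big(e^{Y_j}-1-Y_j\big)=-\sum_j\mathbb EY_j\le\ln(2/\delta).$$

The function $e^y-1-y$ is nonnegative, and it is at least $\delta^2/2-\delta^3/6\ge\delta^2/3$ when $|y|\ge\delta$. Thus, each reset contributes at least $\delta^2/3$. $\square$

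*Proof of Lemma 3.* The plant consists of $2n+(2n)^q$ decoupled lines of length $D=N+2$. Each line has its own actuator and obeys

$$x_1(k+1)=\tilde u(k)+v_1(k),\qquad x_{j+1}(k+1)=x_j(k)+v_{j+1}(k)\quad(1\le j<D).$$

Two sensors read its first and last cells. The plant is controllable, observable, and nilpotent. We take $L_{\hat x}=0$ and $L_{y_r}=0$.

We designate $n$ *noise lines* and $n$ *attack lines*, and call the others auxiliary. The attacker controls the actuators of the attack lines. All noise components are independent with a small variance $\gamma^2$, except for two kinds that have variance $1-\gamma^2$. These are $v_1$ in the noise lines and the noise of the first sensor in the attack lines.

Without an attack, the first reading of a line at time $k$ is correlated only with the last reading of the same line at time $k+D-1$, and conversely. Hence, $\Sigma_r$ is diagonal. The Kalman filter predicts zero for each first sensor, and it predicts each last reading by a multiple of the first reading taken $D-1$ steps earlier. Up to time $N$, the attack affects neither the last readings nor their predictions.

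In the noise and attack lines, the first readings have unit nominal variance, so they equal their residuals. The input $a(k)$ is added to the first readings of the attack lines at time $k+1$. This proves (i). Let $g(k)$ collect the first readings of the noise lines at time $k-1$. This gives (ii).

Let $x^g_j,x^a_j\in\mathbb R^n$ collect the $j$-th cells of the noise and attack lines. For $1\le j\le q$, the differences $x^g_{j+2}(k)-g(k-j)$ and $x^a_j(k)-a(k-j)$ are sums of noise terms of variance $\gamma^2$. They do not depend on the attack.

For each of the $(2n)^q$ tuples $(e_1,\dots,e_q)$ of signed standard basis vectors of $\mathbb R^n$, define a critical state as

$$\sum_{j=1}^qe_j^T\big(\sigma x^g_{j+2}+(b/\rho)x^a_j\big)$$

plus the first cell of an auxiliary line reserved for that tuple. The auxiliary terms give $Q_z$ full row rank. Maximizing over the tuples produces the sum of infinity norms in (9). The error is bounded by a variable that does not depend on the attack and whose mean tends to zero with $\gamma$. This proves (iii) for small $\gamma$. Assumption 1 follows from (i), since $a(N)$ does not affect $z_{1:N}$. $\square$

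*Proof of Lemma 4.* The infinity norm is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{Var}\|G\|_\infty\le1$. Hence, $\mathbb E(\sigma\|G\|_\infty-1)_+\le\sigma$.

If $\|d\|\ge4$, then $\|d\|\le\chi(\|d\|)$, and the second claim follows from the triangle inequality. Otherwise, the set $S=\{i:|d_i|>2\sqrt\sigma\}$ has at most $4/\sigma$ elements. With $G_S$ denoting the corresponding subvector of $G$,

$$\|\sigma G+d\|_\infty\le\max\big\{\sigma\|G\|_\infty+2\sqrt\sigma,\ \|d\|+\sigma\|G_S\|\big\}.$$

We have $\|d\|\le1+\chi(\|d\|)$ and $\sigma\,\mathbb E\|G_S\|\le2\sqrt\sigma$. The expectation in the lemma is therefore at most $\sigma+2\sqrt\sigma+2\sqrt\sigma=\kappa$. $\square$
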